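# What remains of instrument independence under random censoring in accelerated failure-time models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonparametric accelerated failure-time model with a continuous endogenous regressor and an instrument that is independent of the error. Censoring is only assumed to be independent of the duration given the instrument. We ask which of the restrictions implied by instrument independence can still be used. Suppose that the distribution function of the censoring time is of order $x^\kappa$ near zero. In regular designs, and among Lipschitz functions close to a nonconstant true regression function, the identified set is described exactly by $\lceil\kappa\rceil$ conditional moment equations at time zero, together with mean independence when follow-up is sufficient. A finite-valued instrument thus supplies only finitely many local restrictions, however light the censoring. Under a completeness condition, the first time-zero equation identifies the regression function globally, up to location, from arbitrarily short follow-up. For continuous instruments, we obtain minimax rates under Hölder smoothness and polynomial ill-posedness.

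**MSC2020 subject classifications:** Primary 62N01, 62G08; secondary 62C20.

**Keywords and phrases:** Censoring, instrumental variables, partial identification, insufficient follow-up, minimax rates.

## 1. Introduction

Let $T$ be the logarithm of a duration, and consider the model

$$T=\varphi(Z)+U,\qquad U\perp\!\!\!\perp W, \tag{1.1}$$

where the continuous regressor $Z$ may depend on $U$, and $W$ is an instrument. Besides $(Z,W)$, one observes $Y=T\wedge C$ and $\delta=\mathbb 1(T\le C)$. Centorrino and Florens [5] study this model when $T$ and the censoring variable $C$ are independent given $W$.

For instance, $W$ may be the arm of a randomized trial, and $Z$ the dose actually taken. The censoring assumption is then the usual justification for drawing a Kaplan-Meier curve in each arm.

Mean independence of $U$ and $W$ involves only the conditional distributions of $T$ and of $Z$, taken separately. Full independence gives one equation for every value of the error. This is what makes discrete instruments usable [4, 9, 14], and it raises the hope of faster estimation with continuous ones. However, these equations involve the joint distribution of $(T,Z)$, and the censoring assumption does not say which censored subject has which unobserved duration. *How much of the independence restriction remains?*

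The answer depends on how fast censoring starts. Let $P(e^C\le x\mid W)$ be of order $x^\kappa$, and let $b_1(z\mid w)+b_2(z\mid w)x+\cdots$ be the expansion at $x=0$ of the conditional density of $(e^T,Z)$. Every bounded function $\psi$ compatible with the data is such that

$$\int e^{j\psi(z)}b_j(z\mid w)\,dz\ \text{ does not depend on } w,\qquad j=1,\dots,\lceil\kappa\rceil .$$

When follow-up is sufficient, $\psi$ also satisfies mean independence. Our main result, Theorem 2.1, is a converse. In a regular design with nonconstant $\varphi$, every Lipschitz function close enough to $\varphi$ that solves these equations is compatible with the data.

Take a binary instrument, sufficient follow-up, and a censoring hazard that is positive and finite at zero. Exactly two restrictions then remain. Under a rank condition, a quadratic dose-response curve is locally identified and a cubic one is not.

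The first time-zero equation is linear in $e^\psi$ and does not require long follow-up. We use it to construct an estimator. Let $Z$ and $W$ be continuous and $p$-dimensional, let $\varphi$ have smoothness $s$, and let this equation be ill-posed of degree $a_1$. Under the conditions of Section 4, the $L^2$ error is of order

$$n^{-s/\{(2+1/\kappa)(s+a_1)+p\}}.$$

For $a_1>p$, this rate is minimax when follow-up may be insufficient. With sufficient follow-up and a known censoring distribution, the minimax rate over our classes is the better of this rate and the usual rate under mean independence. Centorrino and Florens [5] leave minimaxity under independence open. Their bounds are expressed through the linearized independence equation, which plays no role in our rates.

Related work mostly imposes other conditions on censoring. Stute [18] adds a condition to the independence of $T$ and $C$ in order to recover the joint distribution of a duration and its covariates. Beyhum et al. [2] take censoring to be independent given $(Z,W)$, and the artificial censoring of Robins and Tsiatis [16] uses censoring times known for all subjects. Khan and Tamer [12] allow dependent censoring in a linear model under support conditions, and Crommen et al. [8] allow it in a Gaussian control function model.

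The use of very short durations is not new. Abbring and van den Berg [1] exploit the limit at time zero with a binary treatment and an instrument, and Ishwaran [11] derives slow rates for a duration parameter identified there. Our first equation has the multiplicative form used by Mullahy [15]. To our knowledge, the full list of equations, the fact that it is locally exhaustive, and the minimax rates are new.

## 2. Identification

### 2.1. Framework

The regressor takes values in $\mathcal Z=[0,1]^p$. The instrument may be discrete or continuous. We write $X=e^T$ and $G(x\mid w)=P(e^C\le x\mid W=w)$. Statements about $w$ hold outside a null set, and $\lesssim$ denotes inequality up to a constant.

A *structure* is a pair formed by a bounded measurable function $\varphi$ and a distribution $P$ of $(T,C,Z,W)$ that satisfy the following.

**Assumption 2.1.** *$U=T-\varphi(Z)$ is integrable and independent of $W$, and $T\perp\!\!\!\perp C\mid W$.*

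Let $(\varphi,P)$ be the true structure. The *identified set* $\Theta$ consists of the functions $\psi$ for which some structure $(\psi,P')$ gives the true distribution of $(Y,\delta,Z,W)$. We leave the location of $U$ free, so $\Theta$ is invariant under the addition of constants. The remaining assumptions of this section concern only the true structure.

**Assumption 2.2** (Early times)**.** *Let $\kappa>0$ and $k=\lceil\kappa\rceil$. The pair $(X,Z)$ has a conditional density $f(x,z\mid w)$. There are constants $M$ and $x_0>0$, and functions $|b_j|\le M$, such that for $x\le x_0$,*

$$G(x\mid w)\le Mx^\kappa,\qquad \Big|f(x,z\mid w)-\sum_{j=1}^k b_j(z\mid w)x^{j-1}\Big|\le Mx^\kappa .$$

The leading case is $\kappa=1$. Durations that start like a Weibull distribution are handled by multiplying $T$ and $C$ by the shape parameter.

Let $T_0$ be the upper endpoint of the support of $T$. We distinguish two cases.

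- **Case 1 (sufficient follow-up):** $T_0<\infty$ and $P(C>T_0\mid W)>0$.
- **Case 2 (insufficient follow-up):** $C\le\tau$ almost surely, for some $\tau<T_0$.

Case 1 corresponds to Assumption 2.2 of [5], except that we do not bound $T$ from below: durations may be arbitrarily short.

### 2.2. Restrictions that survive censoring

For a bounded function $\psi$, consider the equations

$$E(T-\psi(Z)\mid W=w)\ \text{ does not depend on } w, \tag{$E_0$}$$

$$\int e^{j\psi(z)}b_j(z\mid w)\,dz\ \text{ does not depend on } w,\qquad 1\le j\le k. \tag{$E_j$}$$

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, every $\psi\in\Theta$ satisfies $(E_1),\dots,(E_k)$. In Case 1, it also satisfies $(E_0)$.*

*Proof.* Let $(\psi,P')$ give the true observed distribution, and condition on $W=w$. Let $F,G$ and $F',G'$ be the distribution functions of $e^T,e^C$ under $P$ and $P'$. For small $x$, we have $(1-F')(1-G')=(1-F)(1-G)\ge1/2$. Moreover,

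$$F'(1-G')\le P(e^Y\le x,\delta=1)\le F,\qquad G'(1-F')\le P(e^Y\le x,\delta=0)\le G .$$

Hence $F'\le2F\lesssim x$ and $G'\le 2G\lesssim x^\kappa$. By the independence of $T$ and $C$,

$$P(X\le x,\delta=0\mid w)+P'(X\le x,\delta=0\mid w)\lesssim x^{1+\kappa}. \tag{2.1}$$

The two distributions of $(T,Z)$ agree on $\{\delta=1\}$, and $\psi$ is bounded. Therefore, as $r\downarrow0$,

$$P'(e^{T-\psi(Z)}\le r\mid w)=\sum_{j=1}^k\frac{r^j}{j}\int e^{j\psi(z)}b_j(z\mid w)\,dz+O(r^{1+\kappa}).$$

The left side does not depend on $w$. Since $k<1+\kappa$, neither do the coefficients.

The product-limit formula gives $F'(x)=F(x)$ whenever $P(e^Y\ge x\mid w)>0$. In Case 1, these points carry all the mass of $F$, so that $F'=F$. The conditional means of $T$ and of $\psi(Z)$ are then the same under $P$ and $P'$, which gives $(E_0)$. □

By (2.1), the $b_j$ are determined by the uncensored observations. After normalization, $b_1(\cdot\mid w)$ is the density of $Z$ among subjects who fail immediately.

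**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that, for bounded $g$, $\int g(z)b_1(z\mid W)\,dz=0$ a.s. implies $g(Z)=0$ a.s. Then $\varphi$ is globally identified up to a constant, whatever the length of follow-up.*

*Proof.* Let $\psi\in\Theta$, and let $\lambda,\lambda'$ be the constants in $(E_1)$ for $\varphi$ and $\psi$. Completeness implies that they are nonzero, and then that $e^\varphi/\lambda-e^\psi/\lambda'=0$. □

### 2.3. The identified set

We now show that, locally, nothing else survives.

**Assumption 2.3** (Regular design)**.** *The following hold, uniformly in $(z,w)$.*

*(i) $\varphi$ is Lipschitz and not constant.*

*(ii) $(e^U,Z)$ has a conditional density $f_*(r,z\mid w)$ that is Lipschitz in $r\in[0,\infty)$ and has $k+1$ bounded derivatives in $r$ near zero. For some $\bar r=e^{\bar u}<\infty$, it vanishes for $r\ge\bar r$ and is bounded away from zero on each compact subset of $[0,\bar r)$.*

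*(iii) $C\perp\!\!\!\perp(T,Z)\mid W$, and $G(x\mid w)\asymp x^\kappa$ near zero.*

Assumption 2.3 implies Assumption 2.2. By part (iii), the true censoring is entirely noninformative, although the statistician maintains only Assumption 2.1.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.3 hold. For every $L<\infty$, there is $\epsilon>0$ such that, for every $L$-Lipschitz function $\psi$ with $\|\psi-\varphi\|_\infty\le\epsilon$:*

*(i) in Case 1, $\psi\in\Theta$ if and only if it satisfies $(E_0),\dots,(E_k)$;*

*(ii) in Case 2, $\psi\in\Theta$ if and only if it satisfies $(E_1),\dots,(E_k)$.*

The proof is in the Appendix. It exchanges unobserved durations among subjects who have the same instrument and were censored at the same time. This changes neither the data nor the distribution of $(T,C,W)$. We show that such exchanges can remove a small dependence of $T-\psi(Z)$ on $W$, except in the mean and at the earliest times, when too few subjects have been censored.

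Let $W\in\{1,\dots,m\}$, and write $b_0=f_{Z\mid W}$. The theorem leaves $N=(k+1)(m-1)$ scalar equations in Case 1, and $N=k(m-1)$ in Case 2. Up to nonzero factors, their derivatives at $\varphi$ are the functionals

$$\xi\mapsto\int \xi(z)e^{j\varphi(z)}\{b_j(z\mid w)-b_j(z\mid 1)\}\,dz,\qquad w=2,\dots,m. \tag{2.2}$$

The implicit function theorem gives the following.

**Corollary 2.2.** *In either case of Theorem 2.1, let $\mathcal H$ be a $d$-dimensional space of Lipschitz functions that contains no nonzero constant. If the $N$ functionals (2.2) are linearly independent on $\mathcal H$, then near $\varphi$ the set $\Theta\cap(\varphi+\mathcal H)$ is a manifold of dimension $d-N$.*

**Example 1.** Let $e^U$ have density $2(1-r)$ on $[0,1]$, and let $W\in\{0,1\}$ be independent of $U$. Given $e^U=r$ and $W=w$, let $Z\in[0,1]$ have density proportional to $e^{w(1+r)z}$. Let $e^C$ be exponential and independent of everything else, and let $\varphi$ be Lipschitz and nonconstant.

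By uniqueness of Laplace transforms, the conditional completeness condition of [5, Assumption 2.5] holds. Without censoring, $\varphi$ is therefore locally identified, up to location, in every finite-dimensional family $\varphi+\mathcal H$.

With censoring, $N=2$. The functionals (2.2) integrate $\xi$ against multiples of $f_{Z\mid W}(z\mid1)-1$ and $e^z/(e-1)-1$. These functions have integral zero and, again by uniqueness of Laplace transforms, are linearly independent. Take for $\mathcal H$ the polynomials of degree at most $d$ without constant term. For all large $d$, the identified set in $\varphi+\mathcal H$ has local dimension $d-2$, however small the censoring hazard.

**Remark 1** (The role of the censoring assumption)**.** The local identification argument in [5, Section 2.3] takes the distribution of $(T,Z)$ given $W$ as known. Theorem 2.1 shows that Assumption 2.1 does not determine it, even with sufficient follow-up. If one is willing to *assume* $C\perp\!\!\!\perp(T,Z)\mid W$, inverse probability weighting recovers it in Case 1, and with it the full independence restriction.

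**Remark 2** (Locality)**.** Away from $\varphi$, inequalities also restrict $\Theta$. If $\psi\in\Theta$, the true distributions of $T-\psi(Z)$ given $w$ and $w'$ differ by at most $P(\delta=0\mid w)+P(\delta=0\mid w')$ in total variation. The radius $\epsilon$ depends on the amount of censoring, and we do not describe $\Theta$ globally outside the setting of Corollary 2.1.

**Remark 3** (Unbounded durations)**.** In Case 2, the bound on $U$ can be dropped. Suppose that $f_{Z\mid W}$ is bounded, and that $f_*$ is smooth near zero as above, locally Lipschitz, and locally bounded away from zero and infinity on $[0,\infty)$. Choose $r_1>e^{\tau-\min\varphi}$, let $\vartheta(r)=1\wedge(r_1+1-r)_+$, and let $\varpi$ be a Lipschitz density supported in $[r_1,r_1+1]$. Replacing $f_*$ by $\vartheta f_*+\varpi\int(1-\vartheta)f_*\,dr$ gives a regular design with the same observed distribution, and hence the same $\Theta$.

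## 3. Estimation

From now on, $W$ has a density $f_W$ on $[0,1]^p$, and we observe an IID sample of size $n$. Define operators on $L^2([0,1]^p)$ by

$$(A_\ell g)(w)=f_W(w)\int g(z)b_\ell(z\mid w)\,dz,\qquad \ell=0,1 .$$

We fix the location of $\varphi$ so that the constant in $(E_1)$ equals one. The first time-zero equation then reads

$$A_1e^\varphi=f_W. \tag{3.1}$$

We regularize it by projection, as in [3, 10]. Let $e_1=1,e_2,\dots$ be an orthonormal tensor basis of boundary-corrected wavelets [7], ordered by resolution, with the coarsest level rotated to include the constant. Let $J$ range over the dimensions of the multiresolution spaces, let $\Pi_J$ be the corresponding projection, and write $\mathbf e=(e_1,\dots,e_J)'$.

Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<k$. For a bandwidth $h$, we compute

$$\hat A_1=\frac1{nh}\sum_{i=1}^n\delta_iK(e^{Y_i}/h)\,\mathbf e(W_i)\mathbf e(Z_i)',\qquad \hat r_1=\frac1n\sum_{i=1}^n\mathbf e(W_i),$$

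and set

$$\hat\varphi_1=\log\big\{(\mathbf e'\hat A_1^{-1}\hat r_1)\vee e^{-M}\big\},$$

where $M$ is a bound on $|\varphi|$. This estimator requires neither a starting value nor an estimate of the censoring distribution.

When follow-up is sufficient and $S(y\mid w)=P(C\ge y\mid W=w)$ is known, one can also use $(E_0)$, through the synthetic response $V=\delta Y/S(Y\mid W)$ of [5, 13]. We let

$$\hat A_0=\frac1n\sum_{i=1}^n\mathbf e(W_i)\mathbf e(Z_i)',\qquad \hat r_0=\frac1n\sum_{i=1}^n\mathbf e(W_i)V_i,\qquad \hat\varphi_0=\mathbf e'\hat A_0^{-1}\hat r_0 .$$

Either estimator is set to zero if its matrix is singular.

## 4. Rates of convergence

Fix $s\ge1$ with $s>p/2$, and $a_0,a_1>0$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_s$ for the Hölder norm. The loss is $\|g\|_\circ=\inf_c\|g-c\|$. The wavelets have $\bar s>\max(s,a_0,a_1)$ continuous derivatives.

**Definition 4.1.** *An operator $A$ has degree $a$ if, for every $J$ and every $g$,*

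$$\|\Pi_JA\Pi_Jg\|\ge M^{-1}J^{-a/p}\|\Pi_Jg\|,\qquad \|A(I-\Pi_J)\|\le MJ^{-a/p}.$$

These are the usual sieve conditions for a mildly ill-posed problem [3, 10].

Let $\mathcal P$ be the class of structures that satisfy Assumption 2.2 with given $(\kappa,M,x_0)$ and the normalization (3.1), and for which $f_{ZW}\le M$, $\|\varphi\|_s\le M$, and $A_1$ has degree $a_1$.

Next, fix a distribution function $G$ with $G(x)\asymp x^\kappa$ near zero. Let $\mathcal P_G$ be the subclass of $\mathcal P$ in which $G(\cdot\mid w)=G$, $T\le M$, $E(T^2\mid W)\le M$, and $A_0$ has degree $a_0$. In this subclass, the censoring distribution is known. Finally, let

$$\rho_{0,n}=n^{-s/\{2(s+a_0)+p\}},\qquad \rho_{1,n}=n^{-s/\{(2+1/\kappa)(s+a_1)+p\}}.$$

The first is the familiar rate under mean independence [6].

**Theorem 4.1.** *For $\hat\varphi_\ell$, take $J\asymp\rho_{\ell,n}^{-p/s}$. For $\hat\varphi_1$, take also $h=J^{-(s+a_1)/(p\kappa)}$. Then*

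$$\|\hat\varphi_1-\varphi\|=O_P(\rho_{1,n})\quad\text{uniformly over }\mathcal P.$$

*If $G$ has unbounded support, then $\|\hat\varphi_0-\varphi\|_\circ=O_P(\rho_{0,n})$ uniformly over $\mathcal P_G$.*

**Theorem 4.2.** *Let $a_0,a_1>p$, and let $M$ be large enough and $x_0$ small enough, given $G$ and the other parameters. Set $\rho_n=\rho_{0,n}\wedge\rho_{1,n}$ if $G$ has unbounded support, and $\rho_n=\rho_{1,n}$ otherwise. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\varphi}\ \sup_{\mathcal P_G}\ P\big(\|\tilde\varphi-\varphi\|_\circ\ge c\rho_n\big)>0,$$

*where the infimum is over all estimators.*

Thus $\rho_n$ is the minimax rate over $\mathcal P_G$. With sufficient follow-up, independence improves on the rate under mean independence exactly when

$$(2+1/\kappa)(s+a_1)<2(s+a_0).$$

The instrument must therefore be markedly stronger among immediate failures than in the population. If $a_1\ge a_0$, no estimator improves on $\rho_{0,n}$ uniformly over the class. This includes estimators that iterate from a mean-independence solution towards independence, as suggested in [5].

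With finite follow-up and $\kappa=1$, the rate is $n^{-s/(3s+3a_1+p)}$. In the structures used for the lower bound, $f(x,z\mid w)$ is constant in $x$ on $[0,x_0]$. Assuming more smoothness at time zero would therefore not remove the term $1/\kappa$.

Our tuning parameters depend on $(s,a_0,a_1,\kappa)$. We do not address their data-driven choice.

## Appendix A

We call an integrable function $q(t,z)$ on $\mathbb R\times\mathcal Z$ a *switch* if $\int q\,dt=0$ and $\int q\,dz=0$ almost everywhere. Adding a switch to a density preserves both marginals, like the interchanges of Ryser [17]. The first lemma shows that censoring can hide a switch.

**Lemma A.1.** *Let $\pi$ be a probability density on $\mathbb R\times\mathcal Z$, and $P_C$ a distribution for $C$. Suppose that, for $t\le t_0$, $\pi(t,z)\gtrsim e^t$ and $P_C(C\le t)\asymp e^{\kappa t}$. Let $q$ be a switch such that*

$$|q|\le\eta e^{(1+\kappa)t}\ \text{ for } t\le t_0,\qquad q\ge-\eta\pi\ \text{ for } t>t_0 .$$

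*Suppose that $\eta$ is small enough, depending only on $\kappa$, $t_0$ and the implied constants. Then there is a distribution of $(T,C,Z)$ under which $(T,Z)\sim\pi+q$, $C\sim P_C$, $T\perp\!\!\!\perp C$, and $(Y,\delta,Z)$ has the same distribution as under $\pi\otimes P_C$.*

*Proof.* Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$H(t)=\int_{c\le t_0-1}\theta(t-c)\,dP_C(c),\qquad \gamma_c(t)=\mathbb 1(c\le t_0-1)\frac{\theta(t-c)}{H(t)} .$$

Then $\int\gamma_c(t)\,dP_C(c)=1$, and $\gamma_c(t)=0$ for $t\le c$. For $t\le t_0$, we have $H(t)\ge P_C(C\le t-1)$ and $|H'(t)|\lesssim P_C(C\le t)$, so that $\gamma_c+|\gamma_c'|\lesssim e^{-\kappa t}$. For $t\ge t_0$, $\gamma_c$ is bounded and constant in $t$.

Let $Q(t,z)=\int_{-\infty}^tq(v,z)\,dv$ and

$$q_c=\partial_t(\gamma_cQ)=\gamma_cq+\gamma_c'Q .$$

Each $q_c$ is a switch that vanishes for $t\le c$, and $\int q_c\,dP_C(c)=q$. Moreover, $|q_c|\lesssim\eta e^t$ for $t\le t_0$, and $q_c\gtrsim-\eta\pi$ for $t>t_0$. For small $\eta$, $\pi+q_c$ is therefore a probability density. We take it as the density of $(T,Z)$ given $C=c$.

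Its $t$-marginal does not depend on $c$, so $T\perp\!\!\!\perp C$. It coincides with $\pi$ on $\{t\le c\}$, and for almost every $z$ it has the same integral as $\pi$ over $\{t>c\}$. The distribution of $(Y,\delta,Z)$ is thus unchanged. □

The second lemma constructs the switch that makes a residual independent of the instrument. Let $\varphi$ be Lipschitz and nonconstant, fix $\bar u$ and $L$, and define

$$\Delta=\tfrac18(\max\varphi-\min\varphi),\qquad \mathcal I=\{(t,z):t-\varphi(z)\le\bar u-\Delta/2\}.$$

Given $\psi$, we write $(\Sigma q)(u)=\int q(u+\psi(z),z)\,dz$. If $(T,Z)\sim\pi$, then $T-\psi(Z)\sim\Sigma\pi$.

**Lemma A.2.** *Let $\psi$ be $L$-Lipschitz, with $\|\psi-\varphi\|_\infty$ small enough. Let $\{m_w\}$ be probability densities that vanish beyond $\bar u+\Delta$, have a common finite mean, and satisfy $|m_w(u)-m_{w'}(u)|\le\eta e^{(1+\kappa)u}$. Then there are switches $q_w$ such that:*

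*(a) $m_w+\Sigma q_w$ does not depend on $w$;*

*(b) $|q_w|\lesssim\eta e^{(1+\kappa)t}$, and $q_w\ge0$ outside $\mathcal I$;*

*(c) if the $m_w$ coincide on $(-\infty,u_1]$, then $q_w=0$ for $t\le t_1$.*

*The constants depend only on $(\varphi,\bar u,\kappa,L)$, and $t_1$ also on $u_1$.*

*Proof.* We may assume $\|\psi-\varphi\|_\infty\le\Delta/2$.

*Step 1: a common target.* Fix $w_0$, and let

$$\bar m(u)=m_{w_0}(u)+\eta e^{(1+\kappa)u}\mathbb 1(|u-\bar u|\le\Delta)-l(u).$$

Here $l$ is affine on $[\bar u-3\Delta,\bar u-2\Delta]$, vanishes elsewhere, and has the same integral and first moment as the middle term. Fix $w$ and put $d=\bar m-m_w$. Then $\int d=\int ud=0$ and $|d|\lesssim\eta e^{(1+\kappa)u}$. Also, $d\ge0$ on $[\bar u-\Delta,\bar u+\Delta]$, and $d=0$ beyond. It remains to solve $\Sigma q=d$.

*Step 2: the upper end.* Let $d^+=d\,\mathbb 1_{[\bar u-\Delta,\bar u+\Delta]}$. Let $\chi_-$ and $\chi_+$ be the uniform densities on $\{\varphi\le\min\varphi+\Delta\}$ and $\{\varphi\ge\max\varphi-\Delta\}$. Let $\upsilon$ be the uniform density on $\bar u+\min\varphi+[-3\Delta,-2\Delta]$. Put $q^0(t,z)=d^+(t-\psi(z))\chi_-(z)\ge0$, and

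$$q^1(t,z)=q^0(t,z)-\chi_+(z)\int q^0(t,z')\,dz'+\Big(\int d^+\Big)\upsilon(t)\{\chi_+(z)-\chi_-(z)\}.$$

Integrating in each variable shows that $q^1$ is a switch. It is $O(\eta)$ and is supported in a fixed compact set. Its second term is supported where $t-\psi(z)\le\bar u-4\Delta$, and its third where $t-\psi(z)\le\bar u-3\Delta/2$.

Since $\Sigma q^0=d^+$, the remainder $d^1=d-\Sigma q^1$ vanishes beyond $\bar u-\Delta$, and $|d^1|\lesssim\eta e^{(1+\kappa)u}$. A compactly supported switch integrates both $1$ and $t-\psi(z)$ to zero. Hence $\int d^1=\int ud^1=0$.

*Step 3: the remainder.* Let $D(u)=\int_{-\infty}^ud^1$. Then $D$ vanishes beyond $\bar u-\Delta$, $\int D=0$, and $|D|\lesssim\eta e^{(1+\kappa)u}$.

Because $\varphi$ is not constant, there are a coordinate, say the first, and a smooth $\chi$ with compact support in the interior of $\mathcal Z$, such that $\int\varphi\,\partial_1\chi=2$. For $\psi$ close to $\varphi$,

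$$\lambda:=\int\psi\,\partial_1\chi=-\int\chi\,\partial_1\psi\ge1 .$$

Define

$$q^2(t,z)=\lambda^{-1}\big\{\partial_1\chi(z)\,D(t-\psi(z))-\chi(z)\,\partial_1\psi(z)\,d^1(t-\psi(z))\big\}.$$

Its integral in $t$ vanishes, since $\int D=\int d^1=0$. Almost everywhere, $\lambda q^2$ is the $z_1$-derivative of the Lipschitz function $\chi(z)D(t-\psi(z))$, so its integral in $z$ vanishes too. Finally, $\Sigma q^2=d^1$, because $\int\partial_1\chi=0$.

The switch $q_w=q^1+q^2$ satisfies (a) and the bound in (b). All its terms other than $q^0\ge0$ are supported in $\{t-\psi(z)\le\bar u-\Delta\}\subset\mathcal I$, which completes (b). Under the hypothesis of (c), $d^1$ and $D$ vanish on a fixed left half-line, and (c) follows. □

Both constructions are explicit, and hence measurable in $w$.

*Proof of Theorem 2.1.* Necessity is Proposition 2.1. For sufficiency, let $\xi=\psi-\varphi$. Given $W=w$, the density of $e^{T-\psi(Z)}$ is

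$$\mu_w(r)=\int e^{\xi(z)}f_*(re^{\xi(z)},z\mid w)\,dz .$$

Let $\mu$ be the density of $e^U$, which does not depend on $w$. By Assumption 2.3(ii), $|\mu_w-\mu|\lesssim\epsilon$ everywhere, and $|\mu_w^{(k)}-\mu^{(k)}|\lesssim\epsilon$ on a fixed neighborhood of zero. Furthermore,

$$\mu_w^{(j-1)}(0)=(j-1)!\int e^{j\psi(z)}b_j(z\mid w)\,dz,\qquad 1\le j\le k.$$

Equations $(E_1),\dots,(E_k)$ and Taylor's formula give $|\mu_w-\mu_{w'}|\lesssim\epsilon r^k\lesssim\epsilon r^\kappa$ on the bounded support of these densities. The densities $m_w(u)=e^u\mu_w(e^u)$ of $T-\psi(Z)$ thus vanish beyond $\bar u+\epsilon$ and satisfy

$$|m_w(u)-m_{w'}(u)|\lesssim\epsilon e^{(1+\kappa)u}. \tag{A.1}$$

The true density $\pi_w$ of $(T,Z)$ satisfies $\pi_w\gtrsim e^t$ on $\mathcal I$. The set $\mathcal I$ is bounded above in $t$, and contains $\{t\le t_0\}$ when $t_0$ is small enough.

In Case 1, $(E_0)$ says that the $m_w$ have a common mean. Lemma A.2 gives switches $q_w$, and by (b) they satisfy the conditions of Lemma A.1 with $\eta\lesssim\epsilon$. For small $\epsilon$, apply that lemma for each $w$, and keep the distribution of $W$. The resulting distribution reproduces the data and has $T\perp\!\!\!\perp C\mid W$. By (a), it also has $T-\psi(Z)\perp\!\!\!\perp W$. Hence $\psi\in\Theta$.

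In Case 2, $\tau<\bar u+\max\varphi$. There is therefore a compact rectangle with nonempty interior on which $t>\tau$ and $t-\varphi(z)<\bar u$. Choose a bounded function $\upsilon_1(t)\chi_1(z)$ supported there, with $\int\upsilon_1=0$ and $\int t\upsilon_1=\int\chi_1=1$. Let

$$\tilde\pi_w=\pi_w+E(\xi(Z)\mid W=w)\,\upsilon_1(t)\chi_1(z).$$

For small $\epsilon$, this is a density with $\tilde\pi_w\ge\pi_w/2$. Under independent censoring, it gives the same observed distribution as $\pi_w$, since $C\le\tau$ and $\int\upsilon_1=0$. Its residual densities still satisfy (A.1), vanish beyond $\bar u+\epsilon$, and now have the common mean $E(U)$. The argument of Case 1 applies to $\tilde\pi_w$. □

In the remaining proofs, we use the standard wavelet bounds

$$\sup_z\sum_{j\le J}|e_j(z)|\lesssim\sqrt J,\qquad \|g-\Pi_Jg\|_\infty\lesssim J^{-s/p}\|g\|_s,\qquad \int|\partial_1^ie_j|\lesssim j^{i/p-1/2}\ \ (0\le i\le\bar s). \tag{A.2}$$

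*Proof of Theorem 4.1.* We identify functions in the range of $\Pi_J$ with their coefficients. Let $g=e^\varphi$, $g_J=\Pi_Jg$, and $\nu=J^{-(s+a_1)/p}$. The tuning parameters satisfy $h^\kappa=\nu$ and $J/(nh)\asymp\nu^2$.

By Assumption 2.2, the moments of $K$, and (2.1), every bounded $\phi$ satisfies

$$\Big|E\big[h^{-1}\delta K(e^Y/h)\phi(Z)\mid W=w\big]-\int\phi(z)b_1(z\mid w)\,dz\Big|\lesssim h^\kappa\|\phi\|_\infty .$$

For $\phi$ in the range of $\Pi_J$, it follows that $\|(E\hat A_1-\Pi_JA_1)\phi\|\lesssim\nu\|\phi\|_\infty\lesssim\nu\sqrt J\|\phi\|$. Since $|\mathbf e|^2\lesssim J$, $\|g_J\|_\infty\lesssim1$ and $P(X\le h)\lesssim h$, we also have

$$E\|\hat A_1-E\hat A_1\|_{HS}^2\lesssim\frac{J^2}{nh},\qquad E\|(\hat A_1-E\hat A_1)g_J\|^2\lesssim\frac J{nh},\qquad E\|\hat r_1-\Pi_Jf_W\|^2\lesssim\frac Jn .$$

Thus $\|\hat A_1-\Pi_JA_1\Pi_J\|=O_P(\nu\sqrt J)=o_P(J^{-a_1/p})$, because $s>p/2$. With probability tending to one, $\|\hat A_1^{-1}\|\le2MJ^{a_1/p}$.

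By (3.1), $\Pi_Jf_W-\Pi_JA_1g_J=\Pi_JA_1(I-\Pi_J)g$, which has norm $O(\nu)$. Hence $\|\hat r_1-\hat A_1g_J\|=O_P(\nu)$, and

$$\|\hat A_1^{-1}\hat r_1-g\|\le\|\hat A_1^{-1}\|\,\|\hat r_1-\hat A_1g_J\|+\|g_J-g\|=O_P(J^{-s/p}).$$

The first claim follows, as $y\mapsto\log(y\vee e^{-M})$ is Lipschitz. All constants are uniform over $\mathcal P$.

For the second claim, take $g=\varphi+E(U)$ and $\nu=J^{-(s+a_0)/p}$, so that $J/n\asymp\nu^2$. Since $T\le M$ and $P(C>M)>0$, we have $E(V\mid W)=E(g(Z)\mid W)$ and $E(V^2\mid W)\lesssim1$. Therefore $\hat A_0$ and $\hat r_0$ are unbiased for $\Pi_JA_0\Pi_J$ and $\Pi_JA_0g$. The three variance bounds hold with $h=1$, and the rest of the argument is unchanged. □

*Proof of Theorem 4.2.* Let $W$ be uniform, and write $(u\otimes v)\phi=\langle v,\phi\rangle u$. Choose $x_1\ge1$, beyond the support of $G$ if that support is bounded.

*Step 1: a base design.* For $a>p$, define

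$$\Lambda_a(z,w)=1+\sigma\sum_{j\ge2}j^{-a/p}e_j(z)e_j(w).$$

By (A.2), the series converges uniformly. We also write $\Lambda_a$ for the operator with this kernel. It is diagonal, and has degree $a$ for $M$ large.

Take a wavelet $e_\star$ that has integral zero and vanishes on $[0,1/2]^p$. Put

$$g_0=1+\sigma e_\star,\qquad \varphi_0=\log g_0,\qquad \zeta=e_\star/\sigma,\qquad B_0=\Lambda_{a_1}(I-\sigma e_\star\otimes1).$$

Then $B_0g_0=1$. The functions $\Lambda_a$ and $g_0$, and the kernel $b^0$ of $B_0$, are uniformly $1+O(\sigma)$. We fix $\sigma$ small.

Let $\bar r=4(x_1+1)$. Let $\mu$ be a Lipschitz density that equals one near zero, is positive on $[0,\bar r)$, and vanishes beyond. Let $\vartheta$ be Lipschitz and equal to one near zero, with $|\vartheta|\le1$ and $\int\vartheta\mu=0$. Define

$$f_*(r,z\mid w)=\mu(r)\big[\Lambda_{a_0}(z,w)+\vartheta(r)\{b^0(z\mid w)g_0(z)-\Lambda_{a_0}(z,w)\}\big].$$

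The bracket lies in $[1/2,2]$ and integrates to one in $z$. With regression function $\varphi_0$, this design satisfies $U\perp\!\!\!\perp W$, Assumption 2.3(i)–(ii), and $A_0=\Lambda_{a_0}$. Its density $f_0(x,z\mid w)$ of $(X,Z)$ equals $b^0(z\mid w)$ for $x\le2x_*$, for some $x_*\le1/4$.

*Step 2: the regression functions.* Both $\varphi$ and $e^\varphi$ enter the surviving equations, so we need bumps whose moments still vanish after a nonlinear transformation. We use the Prouhet-Thue-Morse signs $\varsigma_i=\pm1$, defined by

$$\sum_{i<2^{\bar s}}\varsigma_iy^i=\prod_{j=0}^{\bar s-1}(1-y^{2^j}).$$

They satisfy $\sum_i\varsigma_ii^m=0$ for $m<\bar s$. For a smooth nonzero $\beta_0$ supported in $(0,1)^p$, let

$$\beta(z)=\sum_{i<2^{\bar s}}\varsigma_i\,\beta_0(2^{\bar s}z_1-i,z_2,\dots,z_p).$$

The terms have disjoint supports. Hence, for every continuous odd $F$, the moments of $F\circ\beta$ in $z_1$ of order less than $\bar s$ vanish.

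For an integer $R$, a small constant $\epsilon$, and signs $\omega_\iota=\pm1$ indexed by $\iota\in\{0,\dots,R-1\}^p$, let

$$\xi_\omega(z)=\epsilon R^{-s}\sum_\iota\omega_\iota\,\beta(2Rz-\iota),\qquad \varphi_\omega=\varphi_0+\xi_\omega .$$

The Hölder and Lipschitz norms of $\varphi_\omega$ are bounded uniformly in $R$ and $\omega$.

Let $\phi$ be $\xi_\omega$ or $\sinh\xi_\omega$. Its $\bar s$-fold primitive in $z_1$ has compact support in $(0,1)^p$ and is bounded by $R^{-\bar s}\|\phi\|_\infty$. Integration by parts and (A.2) give

$$|\langle\phi,e_j\rangle|\lesssim\epsilon R^{-s}j^{-1/2}\min\{1,(j^{1/p}/R)^{\bar s}\}.$$

Summing over resolution levels, we obtain

$$\|\Lambda_{a_0}\xi_\omega\|_\infty\lesssim\epsilon R^{-s-a_0},\qquad \|\Lambda_{a_1}\sinh\xi_\omega\|_\infty\lesssim\epsilon R^{-s-a_1}. \tag{A.3}$$

Since $g_0=1$ on the support of $\xi_\omega$, we have $e^{\varphi_\omega}=g_0+d_\omega$, with $d_\omega=e^{\xi_\omega}-1$. Let

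$$B_\omega=B_0(I-d_\omega\otimes\zeta).$$

As $\langle\zeta,e^{\varphi_\omega}\rangle=1$, we get $B_\omega e^{\varphi_\omega}=1$. For small $\epsilon$, $B_\omega=\Lambda_{a_1}(I-S)$, where $\|S\|\le1/2$ and $S$ vanishes on the orthogonal complement of $\{1,e_\star\}$. The first property gives the lower bound in Definition 4.1. The second gives $B_\omega(I-\Pi_J)=\Lambda_{a_1}(I-\Pi_J)$ for all but finitely many $J$. Thus $B_\omega$ has degree $a_1$ for $M$ large.

Finally, write $B_0d_\omega=\bar v+v_\omega$, where

$$\bar v=B_0(\cosh\xi_\omega-1),\qquad v_\omega=\Lambda_{a_1}\sinh\xi_\omega .$$

The function $\bar v$ is $O(\epsilon)$ and does not depend on $\omega$.

*Step 3: the structures.* Let $\Gamma$ be bounded, equal to one on $[0,x_*]$ and to zero beyond $2x_*$, with $\int\Gamma=0$. Let $\upsilon$ be bounded and supported in $[x_1,x_1+1]$, with $\int\upsilon=0$ and $\int\upsilon(x)\log x\,dx=1$. With $h=R^{-(s+a_1)/\kappa}$, define

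$$f_\omega=f_0-\zeta(z)\{\bar v(w)+v_\omega(w)\}\Gamma(x)+(\Lambda_{a_0}\xi_\omega)(w)\,\upsilon(x),$$

$$\tilde f_\omega=f_0-\zeta(z)\{\bar v(w)\Gamma(x)+v_\omega(w)\Gamma(x/h)\}+(\Lambda_{a_0}\xi_\omega)(w)\,\upsilon(x).$$

The perturbations are $O(\epsilon)$, integrate to zero in $x$, and are supported where $f_0$ is bounded away from zero. For small $\epsilon$, both functions are conditional densities of $(X,Z)$, bounded below by $f_0/2$.

Under $f_\omega$, the mean of $T-\varphi_\omega(Z)$ does not depend on $w$. Indeed, the middle term preserves both marginals, and the last term offsets $E(\xi_\omega(Z)\mid w)$.

For $x\le x_*$, $f_\omega$ is the kernel of $B_\omega$. The density of $e^{T-\varphi_\omega(Z)}$ therefore equals $B_\omega e^{\varphi_\omega}=1$ on $[0,x_*/2]$. Elsewhere it equals $\mu+O(\epsilon)$, and it vanishes beyond $\bar re^{\|\xi_\omega\|_\infty}$. Lemma A.2 applies with $(\varphi,\psi)=(\varphi_0,\varphi_\omega)$ and $\eta\lesssim\epsilon$. It gives switches $q_w$ that make the residual independent of $W$. By (c), they vanish for $x\le x_0$, where $x_0\le x_*$ does not depend on $R$, $\omega$ or $\epsilon$.

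The difference $f_\omega-\tilde f_\omega$ has zero marginals and is supported in $hx_*\le x\le2x_*$. By (A.3), it is $O(\epsilon h^\kappa)$, and hence $O(\epsilon x^\kappa)$. On the scale $t=\log x$, it is a switch of size $O(\epsilon e^{(1+\kappa)t})$.

For small $\epsilon$, we can therefore apply Lemma A.1 on that scale, with reference density $\tilde f_\omega$ and switch $f_\omega-\tilde f_\omega+q_w$. We obtain a structure with regression function $\varphi_\omega$. Its observed distribution is that of $\tilde f_\omega$ under independent censoring with distribution $G$.

In this structure, the density of $(X,Z)$ is constant in $x$ on $[0,x_0]$, $A_1=B_\omega$, and $A_0=\Lambda_{a_0}$. The conditional density of $X$ is bounded and supported in $[0,2\bar r]$. For $M$ large, the structure belongs to $\mathcal P_G$.

*Step 4: testing.* The densities $\tilde f_\omega$ and $\tilde f_{\omega'}$ differ only for $x\le2hx_*$ and $x\in[x_1,x_1+1]$, where they are bounded away from zero. We bound the Kullback-Leibler divergence by the $\chi^2$ divergence, and use (A.3) and the data processing inequality. The divergence between the two observed samples is at most a constant times

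$$\epsilon^2n\big\{R^{-(2+1/\kappa)(s+a_1)}+R^{-2(s+a_0)}\big\}. \tag{A.4}$$

If $G$ has bounded support, the term in $\upsilon$ does not affect the observed distribution, and the second term of (A.4) can be dropped.

In either case, take $R=\lceil\rho_n^{-1/s}\rceil$. The divergence is then $O(\epsilon^2R^p)$. By the Varshamov-Gilbert bound [19, Lemma 2.9], there are at least $2^{R^p/8}$ sign vectors at pairwise Hamming distance at least $R^p/8$. Since $\int\xi_\omega=0$, the corresponding functions satisfy $\|\varphi_\omega-\varphi_{\omega'}\|_\circ\gtrsim\epsilon R^{-s}\asymp\epsilon\rho_n$.

For a small fixed $\epsilon$, all the divergences are below one sixteenth of the logarithm of the number of these vectors. Fano's inequality [19, Theorem 2.5] gives the result. □
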